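# A short proof of the singular value estimate for the Szegő dictionary in Hardy space

Claude

*Autonomous unpublished manuscript*

**Li and Qian studied the Gram matrix of $N=N_1N_2$ normalized Szegő kernels on an equally spaced polar grid with $N_1$ radii and $N_2$ angles. They showed that, as $N_1,N_2\to\infty$, its $l$ largest eigenvalues carry at least the fraction $1-1/(2l+1)$ of the trace. We obtain this result by truncating a geometric series. The proof shows that the inequality already holds on every such finite grid. It also shows that the limit exists and equals $1-1/(2l+1)$, with an error of at most $1/N_1+1/(2N_2+1)$. The companion estimates for equally spaced points on a circle and on a radius are recovered as well.**

**Keywords:** Hardy space; Szegő kernel; Gram matrix; singular value; sparse representation

## 1. Introduction

Adaptive Fourier decomposition [1] approximates a signal in the Hardy space $H^2(\mathbb D)$ of the unit disk by a few atoms of the dictionary

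$$\mathscr D=\left\{e_a:\ e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\ a\in\mathbb D\right\}.$$

Li and Qian [2] proposed to fix $N$ of these atoms in advance and to find a sparse representation by $\ell_1$-minimization. They reduce the size of that problem by discarding the constraints that belong to small singular values. This calls for an estimate of the squared singular values, which are the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of the Gram matrix $H$ of the atoms. Their main theorem [2, Theorem 3] states that, for the equally spaced polar grid with $N_1$ radii and $N_2$ angles and for each fixed $l\ge1$,

$$\lim_{N_1,N_2\to\infty}\frac{\lambda_1+\dots+\lambda_l}{N}\ \ge\ 1-\frac1{2l+1}.\tag{1}$$

The argument in [2] is the only earlier proof of (1) known to us. It divides $H$ into blocks and tests it on tensor products of sampled functions. The resulting quadratic forms are evaluated through an angular limit and then a radial limit, and Ky Fan's maximum principle is applied to an asymptotically orthonormal family.

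Our observation is that these test vectors, suitably scaled, give an exact expansion $H=\sum_{n\ge0}v_nv_n^*$. Hence no quadratic form has to be evaluated. The first $l$ terms form a matrix of rank at most $l$ that lies below $H$, and its trace telescopes. This gives the lower bound on every finite grid, without block matrices, orthogonality or a passage to the limit. Truncating the same series after $N_2$ terms gives a matching upper bound, which is not proved in [2], and with it the existence and the value of the limit.

The tools are classical. Estimating eigenvalues by a finite rank approximation of a kernel goes back to Weyl [3]. Truncated expansions were used for this purpose by Little and Reade [4] for analytic kernels and by Braun [5] for kernel matrices. Our expansion is Smith's series [6] for the Stein equation $H-DHD^*=v_0v_0^*$, where $D$ is the diagonal matrix of the points. Decay bounds based on matrix equations of this kind were developed by Penzl [7] and by Beckermann and Townsend [8]. The orthogonality of roots of unity, which we need for the upper bounds, was also applied to Szegő kernels on concentric circles by Speransky and Terekhin [9].

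Section 2 sets up the expansion and proves two lemmas. Section 3 treats the circle, the radius and the polar grid, numbered as in [2], and Section 4 gives two examples. The proof of (1) consists of Section 2 and the proof of Theorem 3. It does not use Theorems 1 and 2, or any result of [2].

## 2. Preliminaries and notations

The space $H^2(\mathbb D)$ consists of the power series $f(z)=\sum_{n\ge0}f_nz^n$ with square summable coefficients, and $\langle f,g\rangle=\sum_{n\ge0}f_n\overline{g_n}$. Let $a_0,\dots,a_{N-1}$ be points of $\mathbb D$, with repetitions allowed. The Gram matrix $H$ of the corresponding atoms has entries

$$H_{ij}=\langle e_{a_j},e_{a_i}\rangle=\sqrt{1-|a_i|^2}\sqrt{1-|a_j|^2}\,\sum_{n=0}^\infty a_i^n\,\bar a_j^{\,n},\qquad(0\le i,j<N).\tag{2}$$

With the convention $0^0=1$, define column vectors $v_n\in\mathbb C^N$ and moments $\mu_n$ by

$$v_n=\Big(\sqrt{1-|a_j|^2}\;a_j^n\Big)_{j=0}^{N-1},\qquad \mu_n=\frac1N\sum_{j=0}^{N-1}|a_j|^{2n},\qquad(n\ge0).$$

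From (2) and these definitions,

$$H=\sum_{n=0}^\infty v_nv_n^*,\qquad \operatorname{trace}(v_nv_n^*)=\|v_n\|^2=N(\mu_n-\mu_{n+1}).\tag{3}$$

Because $|a_j|<1$, both $\|v_n\|$ and $\mu_n$ are nonincreasing and tend to $0$. Also $\mu_0=1$, so $\operatorname{trace}(H)=N$.

For an $N\times N$ Hermitian matrix $X$, we write $\lambda_1(X)\ge\dots\ge\lambda_N(X)$ for its eigenvalues, and we put $S_l(X)=\lambda_1(X)+\dots+\lambda_l(X)$. We need one standard eigenvalue inequality, whose usual proof is included.

*Lemma 2.1* (Weyl's monotonicity principle [3, 10])
If $X$ and $Y$ are $N\times N$ Hermitian matrices and $Y-X$ is positive semidefinite, then $\lambda_k(X)\le\lambda_k(Y)$ for $1\le k\le N$.

*Proof*
Take orthonormal eigenbases ordered as above. The first $k$ eigenvectors of $X$ and the last $N-k+1$ eigenvectors of $Y$ span subspaces whose dimensions add up to $N+1$. These subspaces share a unit vector $x$, and $\lambda_k(X)\le x^*Xx\le x^*Yx\le\lambda_k(Y)$. □

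*Lemma 2.2*
For any points $a_0,\dots,a_{N-1}\in\mathbb D$ and $1\le l\le N$,

$$\frac{S_l(H)}N\ \ge\ 1-\mu_l.\tag{4}$$

If $v_0,\dots,v_{m-1}$ are pairwise orthogonal for some $1\le m\le N$, then also

$$\frac{S_l(H)}N\ \le\ 1-\mu_l+\mu_m.\tag{5}$$

*Proof*
For any $m\ge1$, put $H_m=\sum_{n<m}v_nv_n^*$. By (3), $H-H_m$ is positive semidefinite with trace $N\mu_m$. So the $N$ differences $\lambda_k(H)-\lambda_k(H_m)$ are nonnegative by Lemma 2.1, and they add up to $N\mu_m$. Hence, for arbitrary points,

$$S_l(H_m)\ \le\ S_l(H)\ \le\ S_l(H_m)+N\mu_m,\qquad(m\ge1).\tag{6}$$

The matrix $H_l$ is positive semidefinite of rank at most $l$, so $S_l(H_l)=\operatorname{trace}(H_l)=N(1-\mu_l)$. Taking $m=l$ in (6) gives (4).

Now let $v_0,\dots,v_{m-1}$ be pairwise orthogonal. The eigenvalues of $H_m$ are then $\|v_0\|^2\ge\dots\ge\|v_{m-1}\|^2$, followed by $N-m$ zeros. If $l\le m$, it follows that $S_l(H_m)=N(1-\mu_l)$, and (6) gives (5). If $l>m$, the right side of (5) is at least $1$, while $S_l(H)\le\operatorname{trace}(H)=N$. □

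We will also use the moments of equally spaced radii. For $n\ge1$, the function $r^{2n}$ increases from $0$ to $1$ on $[0,1]$. Its integral lies between its left and right Riemann sums over $L$ equal intervals, and these sums differ by $1/L$. Thus

$$\frac1{2n+1}-\frac1L\ \le\ \frac1L\sum_{p=0}^{L-1}\Big(\frac pL\Big)^{2n}\ \le\ \frac1{2n+1},\qquad(n,L\ge1).\tag{7}$$

## 3. Main results

Throughout this section, $\lambda_k=\lambda_k(H)$. We begin with points on one circle.

*Theorem 1*
Let $0\le r<1$ and $a_j=re^{2\pi\mathrm ij/N}$ for $0\le j<N$. Then, for $1\le l\le N$,

$$1-r^{2l}\ \le\ \frac1N\sum_{k=1}^l\lambda_k\ \le\ 1-r^{2l}+r^{2N}.$$

In particular, for fixed $l$ and $r$, the middle term tends to $1-r^{2l}$ as $N\to\infty$.

*Proof*
Here $\mu_n=r^{2n}$. The vectors $v_0,\dots,v_{N-1}$ are multiples of distinct columns of the discrete Fourier matrix, so they are pairwise orthogonal. Apply Lemma 2.2 with $m=N$. □

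For points on a radius, we keep the test vector chosen in [2]. Inequality (6) supplies the existence of the limit.

*Theorem 2*
Let $a_j=j/N$ for $0\le j<N$. Then $\lambda_1/N$ converges, and

$$\lim_{N\to\infty}\frac{\lambda_1}N\ \ge\ \int_0^1\!\!\int_0^1\frac{\sqrt{1-r^2}\sqrt{1-s^2}}{1-rs}\,\mathrm dr\,\mathrm ds.$$

*Proof*
Fix $m\ge1$ and let $V$ be the matrix with columns $v_0,\dots,v_{m-1}$, so that $H_m=VV^*$. The entries of the $m\times m$ matrix $V^*V/N$ are Riemann sums of the polynomials $r^{n+n'}(1-r^2)$. Hence its operator norm, which is $\lambda_1(H_m)/N$, converges as $N\to\infty$. By (6) and (7), the upper and lower limits of $\lambda_1/N$ differ by at most $1/(2m+1)$. Since $m$ is arbitrary, the limit exists.

The integrand is $\langle e_s,e_r\rangle$. It is continuous on $[0,1)^2$ and bounded by $1$, so its Riemann sums converge to its integral. Testing $H$ on $(1,\dots,1)^T$ gives $\lambda_1/N\ge N^{-2}\sum_{i,j}H_{ij}$, and the right side is such a Riemann sum. □

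We now turn to the polar grid of [2]. It consists of the $N=N_1N_2$ points

$$r_p\,\omega^q,\qquad r_p=\frac p{N_1},\quad\omega=e^{2\pi\mathrm i/N_2},\qquad(0\le p<N_1,\ 0\le q<N_2).\tag{8}$$

As in [2], the origin occurs $N_2$ times.

*Theorem 3*
For the points (8), with any $N_1,N_2\ge1$ and $1\le l\le N$,

$$0\ \le\ \frac1N\sum_{k=1}^l\lambda_k-\Big(1-\frac1{2l+1}\Big)\ \le\ \frac1{N_1}+\frac1{2N_2+1}.\tag{9}$$

In particular, for each fixed $l$, and with no condition on the relative growth of $N_1$ and $N_2$,

$$\lim_{N_1,N_2\to\infty}\frac1N\sum_{k=1}^l\lambda_k=1-\frac1{2l+1}.$$

*Proof*
Here $\mu_n$ is the middle term of (7) with $L=N_1$. Hence $\mu_l\le1/(2l+1)$, and (4) gives the lower bound.

For $0\le n'<n<N_2$, the number $\omega^{n-n'}$ is an $N_2$-th root of unity different from $1$, so

$$v_{n'}^*v_n=\sum_{p=0}^{N_1-1}(1-r_p^2)\,r_p^{\,n+n'}\ \sum_{q=0}^{N_2-1}\omega^{(n-n')q}=0.$$

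Thus (5) applies with $m=N_2$, and (7) yields

$$\frac{S_l(H)}N\ \le\ 1-\mu_l+\mu_{N_2}\ \le\ 1-\frac1{2l+1}+\frac1{N_1}+\frac1{2N_2+1}.\qquad\square$$

*Remark 3.1*
Inequality (9) holds trivially for $l=0$. Subtracting the cases $l=k$ and $l=k-1$ gives

$$\left|\frac{\lambda_k}N-\frac2{4k^2-1}\right|\le\frac1{N_1}+\frac1{2N_2+1},\qquad(1\le k\le N).$$

For each fixed $k$, the singular value $\sqrt{\lambda_k}$ is therefore asymptotic to $\sqrt{2N/(4k^2-1)}$ as $N_1,N_2\to\infty$. This approximation was stated and tested numerically in [2, Remark 3.1]. Its proof needs the upper bound in (9), since the lower bounds and the trace alone would also allow the spectrum $N,0,\dots,0$.

*Remark 3.2*
The lower bound in (9) uses only the moduli of the points. It remains true if the $N_2$ points on each circle $|z|=r_p$ are placed at arbitrary angles.

## 4. Numerical examples

Both examples can be checked by hand. Like the theorems here and in [2], they concern the exact Gram matrix $H$, before the atoms are sampled in time.

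### 4.1. Example 1

Take $N_1=N_2=2$, so that the points are $0,0,\frac12,-\frac12$. With $c=\sqrt3/2$,

$$H=\begin{pmatrix}1&1&c&c\\1&1&c&c\\c&c&1&3/5\\c&c&3/5&1\end{pmatrix}.$$

Its eigenvalues are $(9+\sqrt{76})/5$, $2/5$, $(9-\sqrt{76})/5$ and $0$. Since $\mu_1=1/8$ and $\mu_2=1/32$, Lemma 2.2 with $m=2$ gives

$$3.5\le\lambda_1\le3.625,\qquad3.875\le\lambda_1+\lambda_2\le4.$$

The true values are approximately $3.544$ and $3.944$.

### 4.2. Example 2

The experiments in [2] use $N_1=50$ and $N_2=60$, and they retain either $55$ or $110$ singular values. Theorem 3 applies directly to this finite grid. The corresponding eigenvalues of $H$ carry at least $110/111>99.09\%$ and $220/221>99.54\%$ of the trace, respectively. Moreover, $\mu_1=0.3234$ and $\mu_{60}\le1/121$, so Lemma 2.2 gives $2029.8\le\lambda_1\le2054.6$.

## References

1. Qian T, Wang YB. Adaptive decomposition into basic signals of non-negative instantaneous frequencies—a variation and realization of greedy algorithm. *Advances in Computational Mathematics* 2011; **34**(3):279–293.
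2. Li S, Qian T. On sparse representation of analytic signal in Hardy space. *Mathematical Methods in the Applied Sciences* 2013. DOI: 10.1002/mma.2752.
3. Weyl H. Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Mathematische Annalen* 1912; **71**:441–479.
4. Little G, Reade JB. Eigenvalues of analytic kernels. *SIAM Journal on Mathematical Analysis* 1984; **15**:133–136.
5. Braun ML. Accurate error bounds for the eigenvalues of the kernel matrix. *Journal of Machine Learning Research* 2006; **7**:2303–2328.
6. Smith RA. Matrix equation $XA+BX=C$. *SIAM Journal on Applied Mathematics* 1968; **16**:198–201.
7. Penzl T. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems & Control Letters* 2000; **40**:139–144.
8. Beckermann B, Townsend A. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications* 2017; **38**:1227–1248. arXiv:1609.09494.
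9. Speransky KS, Terekhin PA. A representing system generated by the Szegö kernel for the Hardy space. arXiv:1803.05492, 2018.
10. Bhatia R. *Matrix Analysis*. Springer: New York, 1997.
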